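# On the Number of Hyperplanes Needed to Keep Every Cell of a Gaussian Spherical Tessellation Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d\ge3$ and tessellate the unit sphere of $\mathbb R^d$ by $M$ independent Gaussian hyperplanes through the origin. Lybrand, Ma and Saab showed that each point is confined to a cell of radius $O(\log M/M)$ by $O(\log M)$ hyperplanes chosen for that point. We ask how many are needed when one selection must serve all points. We prove that, with probability tending to one, the largest fraction of the hyperplanes that can be deleted without increasing the maximal cell diameter is $1/(d-1)+o(1)$. More generally, for $k\le M\le k^{1+o(1)}$, we find the exact asymptotics of the smallest maximal diameter attained by $k$ of the hyperplanes. For arbitrary $M\ge k$, we show that this diameter is $o(\log k/k)$ in probability if and only if $M\ge k^{d-1-o(1)}$.

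## I. Introduction

Let $M$ hyperplanes through the origin, with independent Gaussian normals, cut the sphere $S^{d-1}$ into cells, where $d$ is fixed. One such hyperplane meets a given arc of length $\varepsilon$ with probability $\varepsilon/\pi$, so the arc is left uncut with probability about $e^{-M\varepsilon/\pi}$. There are roughly $\varepsilon^{-(d-1)}$ essentially different arcs of this length. This suggests, correctly, that the largest cell has diameter close to
$$\varepsilon=\pi(d-1)\frac{\log M}{M}.\tag{1}$$

For any one cell, nearly all the hyperplanes are superfluous. Lybrand, Ma and Saab [1] proved that, with high probability, each point $x$ is confined to a cell of radius $O(d\log d\log M/M)$ by only $O(d\log d\log M)$ of them. Their selection changes with $x$. We reverse the order of the quantifiers: *how many hyperplanes can be deleted from the whole tessellation without increasing its maximal cell diameter?*

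The cell around a fixed point is typically smaller than (1) by a logarithmic factor, so one could hope to keep only $O(M/\log M)$ hyperplanes. On the circle, greedy deletion achieves this. In higher dimensions, a simple attempt is to keep the first $k$ hyperplanes. The number of uncut arcs of length (1) is then about
$$\varepsilon^{-(d-1)}e^{-k\varepsilon/\pi}=M^{(d-1)(1-k/M)+o(1)}.$$
If $k/M$ is a constant above $(d-2)/(d-1)$, these arcs are few enough to be repaired one at a time.

We show that for $d\ge3$ no selection rule is asymptotically better than this one. We then determine the power of $k$ that the pool size $M$ must reach before selecting $k$ hyperplanes gains more than a constant factor.

## II. Background and connections

The maximal cell diameter is, within a factor of two, the worst-case error in recovering a unit vector from one-bit measurements. Goyal, Vetterli and Thao [2] showed that the error from $k$ quantized frame coefficients cannot decay faster than $1/k$. In fixed dimension, $k$ Gaussian hyperplanes give $O(\log k/k)$ [1], [3], [4]. Our question is whether selection from a larger random pool closes this gap.

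This is also a question about $\varepsilon$-nets. To make all cells small, the selected normals must meet every double lune of a given measure $\nu$. A set system of VC dimension $V$ has nets of size $(V+o(1))\nu^{-1}\log(1/\nu)$, and there are abstract systems for which the leading constant is at least $V-2$ [5], [6]. Pach and Tardos [7] constructed geometric systems in which the logarithm is necessary. For lines in the plane, Hoshen and Samotij [11] recently proved that some point sets require $\Omega(\nu^{-1}\log(1/\nu))$, improving on [8]–[10].

These are the closest lower bounds we know. The geometric ones give the order of magnitude for suitably chosen ground sets. Here the ground set is a prescribed random sample, and we obtain the leading constant in every fixed dimension $d\ge3$, as well as the exponent of the sample size at which the logarithm disappears.

Several ideas in the proofs come from earlier work. Describing a set through a small *fingerprint* is the basis of the container method [12], [13]. Passing to a *core*, all of whose elements have a substantial effect, follows Harel, Mousset and Samotij [14]. The three lines theorem was used to compare thinned distributions by Polyanskiy, Suresh and Wu [15]. A qualitative relative of our lower bounds is Papangelou's theorem that sufficiently regular stationary line processes are Cox processes [16]. The upper bounds use the standard alteration method.

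## III. Notation

Throughout, $d\ge3$ is fixed and $n=d-1$. We write $[M]=\{1,\dots,M\}$. Logarithms are natural, and distances on the sphere are geodesic. For functions on $\mathbb R^n$, we put $\langle f,H\rangle=\int fH$ and write $\|H\|$ for the $L^2$ norm. Constants $c,C>0$ may depend on $d$ and on fixed parameters, but not on $k$ or $M$. We always take $k$ large, and *with high probability* means with probability tending to one.

Let $g^{(1)},\dots,g^{(M)}$ be independent standard Gaussian vectors in $\mathbb R^d$. For $S\subset[M]$, let $D(S)$ be the largest diameter of an open cell cut out by the hyperplanes $(g^{(i)})^\perp$, $i\in S$. We study
$$D_{k,M}=\min_{|S|\le k}D(S),\qquad N_M=\min\{|S|:D(S)=D([M])\}.$$

We use two elementary estimates. A random hyperplane passes within distance $s$ of a given point with probability at most $Cs$. For two points at distance $\ell\le\pi/2$,
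$$\mathbb P(\text{the hyperplane passes within distance }s\text{ of both})\le Cs^2/\ell.\tag{2}$$

## IV. Results

**Theorem IV.1.** *Fix $d\ge3$. If $k\to\infty$ and $k\le M\le k^{1+o(1)}$, then with high probability*
$$D_{k,M}=(\pi+o(1))\max\left\{(d-2)\frac{\log k}{k},\ (d-1)\frac{\log M}{M}\right\}.$$

**Corollary IV.2.** *For fixed $d\ge3$, we have $N_M/M\to(d-2)/(d-1)$ in probability as $M\to\infty$.*

The difficulty is the lower bound, which must hold for every selection. Here is the idea. In a chart, a selection with small cells yields thin slabs that cover a cube. We weight the uncovered part of the cube so that adding a typical slab barely changes its weighted volume. A cover drives this volume to zero, so it has a large core in which every slab has an atypical effect given the others.

We show that a positive fraction of the core can be hidden simultaneously, and still be recognized as atypical from the slabs that remain visible. Each hidden slab is then an independent event of polynomially small probability. The pool has too few subsets to produce that many coincidences.

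Lemma IV.3 gives the upper bounds, Lemma IV.4 passes to slabs, and Lemmas IV.5 and IV.6 supply the tools for the main argument in Lemma IV.7.

**Lemma IV.3.** *(a) With high probability, $D([M])=(\pi n+o(1))\log M/M$.*

*(b) Fix $0<\delta<1$ and let $k\le M\le3k$. With high probability, some $S$ with $|S|\le k$ satisfies*
$$D(S)\le\max\{(1+\delta)\pi(n-1)\log k/k,\ D([M])\}.$$

*Proof.* Fix a small $\sigma>0$ and take a $\sigma\varepsilon$-separated $\sigma\varepsilon$-net of the sphere. For net points $x_0,y_0$ whose distance is within $2\sigma\varepsilon$ of $\varepsilon$, consider the set of hyperplanes that separate them and stay farther than $\sigma\varepsilon$ from both. There are $O(\varepsilon^{-n})$ such sets. Each has probability at least $(1-C\sigma)\varepsilon/\pi$, where $C$ depends only on $d$.

If $x,y$ are at distance $\varepsilon$, every hyperplane in the set associated with their nearest net points separates them. The expected number of sets missed by $j$ random hyperplanes is at most
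$$O(\varepsilon^{-n})\exp\big(-(1-C\sigma)j\varepsilon/\pi\big).\tag{3}$$
Since cells are convex, taking $j=M$ proves the upper bound in (a).

For (b), take $\varepsilon=(1+\delta)\pi(n-1)\log k/k$ and keep the first $\lfloor(1-\sigma)k\rfloor$ hyperplanes. If $\sigma$ is small, (3) shows that with high probability at most $k^{1-\delta/4}$ sets are missed. For each missed set, add all hyperplanes passing within $2\varepsilon$ of its point $x_0$. By Chernoff's inequality, with high probability each addition involves at most $\log^2k$ hyperplanes.

The resulting $S$ has at most $k$ elements. It separates every pair at distance $\varepsilon$ that $[M]$ separates. Applying this to subarcs of an arc inside a cell of $S$ gives $D(S)\le\max\{\varepsilon,D([M])\}$.

For the lower bound in (a), place $cM^n/\log^{3n}M$ arcs of length $(1-\delta)\pi n\log M/M$ in a fixed small cap, with midpoints at least $\log^3M/M$ apart. Each is uncut with probability $(1+o(1))M^{-(1-\delta)n}$. By (2), one hyperplane cuts two given arcs with probability $o(1/M)$. Hence the probability that both are uncut is $1+o(1)$ times the product of their individual probabilities. Chebyshev's inequality shows that some arc is uncut with high probability. ∎

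We now set up the lower bounds. Fix $0<\kappa\le1/100$ and $0<\alpha\le1/20$, and let $L$ be a fixed positive multiple of $\log k$. Put
$$\varepsilon=\frac{\pi L}{(1+\kappa)^2k},\qquad R=k^\alpha,\qquad w=R\varepsilon.$$

Use the chart $y\mapsto(y,1)/|(y,1)|$, where $y=(u,t)\in\mathbb R^{n-1}\times\mathbb R$, and call the $t$ direction vertical. The $i$th hyperplane is the zero set of
$$h_i(u,t)=t-\langle a_i,u\rangle-b_i.$$
The parameters $p_i=(a_i,b_i)\in\mathbb R^n$ are independent and have a bounded density, namely the multivariate Cauchy density. The hyperplane meets the vertical segment of length $\varepsilon$ centered at $y$ exactly when $y$ lies in the slab $U_i=\{|h_i|\le\varepsilon/2\}$.

Let $B=[-\kappa/n,\kappa/n]^n$, and let $B^+$ be $B$ stretched vertically by the factor $1+\kappa$. Call $P\subset[M]$ a *cover* if
$$|P|\le k,\qquad B\subset\bigcup_{i\in P}U_i,\qquad \sum_{i\in P}\operatorname{vol}(U_i\cap B^+)\le L\operatorname{vol}(B).$$

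**Lemma IV.4.** *We have $\mathbb P\big(D_{k,M}<\varepsilon/(1+\kappa)\big)\le(2/\kappa)\,\mathbb P(\text{a cover exists})$.*

*Proof.* The chart maps vertical segments of length $\varepsilon$ centered in $B^+$ to arcs of length between $\varepsilon/(1+\kappa)$ and $\varepsilon$. Suppose $|S|\le k$ and $D(S)<\varepsilon/(1+\kappa)$, and apply an independent uniform rotation to all the hyperplanes.

The slabs of $S$ cover $B$ for every rotation. The mean of $\sum_{i\in S}\operatorname{vol}(U_i\cap B^+)$ over rotations is at most $k\varepsilon\operatorname{vol}(B^+)/\pi=L\operatorname{vol}(B)/(1+\kappa)$. By Markov's inequality, $S$ becomes a cover with probability at least $\kappa/2$. The rotated pool has the same law as the original one. ∎

Fix a step function $K$, with compact support in $(0,1/2]$, such that
$$\int K=1,\qquad \int t^jK(t)\,dt=0\quad(1\le j\le n),\qquad \int|K|\le1+\kappa.\tag{4}$$
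One is constructed in the Appendix. Let $K_w(t)=K(t/w)/w$, and let $*$ denote convolution in $t$. For $Q\subset[M]$, put $U_Q=\bigcup_{i\in Q}U_i$ and define
$$\phi_Q=\mathbf 1_{U_Q}-K_w*\mathbf 1_{U_Q},\qquad \lambda_i=|K_w|*\mathbf 1_{U_i}+\frac\kappa R\Big(2-\frac{|h_i|}w\Big)_+,\qquad \lambda_Q=\sum_{i\in Q}\lambda_i.$$
We abbreviate $\phi_{\{i\}}$ to $\phi_i$. Then $\phi_i=1$ on $U_i$, and $\phi_i=0$ where $|h_i|>w$. The definitions also give
$$\begin{gathered}\lambda_i\le C/R,\qquad |K_w*\mathbf 1_{U_Q}|\le\lambda_Q,\qquad |\phi_Q|\le CR\lambda_Q,\\ \int_B|\phi_Q|\le C|Q|\varepsilon,\qquad \int_B\lambda_i\le(1+5\kappa)\operatorname{vol}(U_i\cap B^+).\end{gathered}\tag{5}$$

The next two lemmas are proved in the Appendix. The first says that a fixed function correlates with few of the $\phi_Q$. The second says that a small subset of $P$ approximately determines $\lambda_P$.

**Lemma IV.5.** *Let $\phi_Q^p$ be the function obtained from $\phi_Q$ by adding $p\in\mathbb R^n$ to every $p_i$, $i\in Q$. For any real or complex $H\in L^2(B)$,*
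$$\int_{\mathbb R^n}|\langle\phi_Q^p,H\rangle|^2\,dp\le C|Q|^2\varepsilon^2w^{n-1}\|H\|^2.$$

**Lemma IV.6.** *Every $P\subset[M]$ with $|P|\le k$ has a subset $T$, called a fingerprint of $P$, such that $|T|\le2k/\sqrt R$ and*
$$|\sqrt R\,\lambda_T-\lambda_P|\le\kappa(\lambda_P+1)\quad\text{on }B.$$

For a cover $P$ with fingerprint $T_0$, define
$$Y_0=\{y\in B:\sqrt R\,\lambda_{T_0}(y)\le(1+8\kappa)L\},\qquad v_0=\kappa\operatorname{vol}(B)/4.$$
The set $Y_0$ depends only on the hyperplanes in $T_0$. By (5), the average of $\sqrt R\lambda_{T_0}$ over $B$ is at most $(1+7\kappa)L$. Therefore
$$\operatorname{vol}(Y_0)\ge2v_0,\qquad \lambda_P\le(1+10\kappa)L\quad\text{on }Y_0.\tag{6}$$

**Lemma IV.7.** *Fix $0<\delta<1$, and take $L=(n-1-\delta)\log k$ and $\kappa=\alpha=\delta/(100n)$. There is $\gamma=\gamma(d,\delta)>0$ such that, for $k\le M\le k^{1+\gamma}$, with high probability no cover exists.*

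*Proof.* We will choose $\gamma\le\alpha$ last. None of the constants below depends on it. For $0\le s\le1$, put
$$F_A^s=\prod_{i\in A}(1-s\phi_i),\qquad\text{so that}\qquad 0\le F_A^s\le e^{\lambda_A}.$$
Let $z=1-\kappa$. By Lemma IV.5 and Chebyshev's inequality, for each fixed $\beta>0$ and each deterministic $H\in L^2(B)$,
$$\|H\|^2\le k^{n-1-\delta/2}\quad\Longrightarrow\quad\mathbb P\big(|\langle\phi_i,H\rangle|\ge\beta/k\big)\le C(\log k)^{n+1}k^{n\alpha-\delta/2}\le k^{-\delta/3}.\tag{7}$$

Say that $i$ is *active* at $y$ if $|h_i(y)|\le w$. With high probability, the pool has the following two properties.

- **(A)** At most $R^3$ indices are active at any $y\in B$.
- **(B)** If $y,y'\in B$ and $|y-y'|\ge R^4\varepsilon$, at most $r=\lceil6n/\alpha\rceil$ indices are active at both.

To see this, pass to a $w$-net of the sphere, which has $O(k^n)$ points. The expected number of hyperplanes within $2w$ of one net point is $O(R^2\log k)$, so Chernoff's inequality gives (A). For two net points at distance at least $R^4\varepsilon/2$, (2) bounds the corresponding expectation by $R^{-1/2}$. The probability that $r$ hyperplanes pass near both is thus at most $k^{-3n}$, which gives (B).

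Suppose that $P$ is a cover, with $T_0$ and $Y_0$ as in (6).

*Step 1: bounding $F_P^z$.* Go through $P\setminus T_0$ in increasing order, keeping an initially empty set $A$ of accepted indices. Accept $i$ if
$$|\langle\phi_i,\mathbf 1_{Y_0}F_A^z\rangle|\le1/k,$$
and otherwise put $i$ in a set $Z$. Each acceptance changes $\int_{Y_0}F_A^z$ by at most $1/k$, so this integral never exceeds $2$. By (6), at every stage
$$\|\mathbf 1_{Y_0}F_A^z\|^2\le2e^{(1+10\kappa)L}\le k^{n-1-\delta/2}.$$

There are at most $(3eM/k)^k$ possibilities for the final triple $(T_0,A,Z)$ of index sets. For a fixed triple, all the test functions are determined by the hyperplanes in $T_0\cup A$. Conditioning on these and applying (7), the rejections have probability at most $k^{-\delta|Z|/3}$. Thus, with high probability, $|Z|\le6\gamma k/\delta$ for every cover and every choice of fingerprint.

Put $Z'=Z\cup T_0$, so that $\int_B\lambda_{Z'}\le(C\gamma+o(1))\log k$. Let $T_1$ be a fingerprint of $Z'$, and set
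$$Y=\{y\in Y_0:\sqrt R\,\lambda_{T_1}(y)\le(\kappa/2)\log k\}.$$
For small $\gamma$, Markov's inequality gives $\operatorname{vol}(Y)\ge v_0$. On $Y$ we have $\lambda_{Z'}\le\kappa\log k$. Since $F_P^z\le F_A^ze^{\lambda_{Z'}}$, it follows that
$$\int_YF_P^z\le2k^\kappa.\tag{8}$$

*Step 2: the core.* Choose $P^*\subset P$ to minimize
$$J(A)=\int_Y\big(F_A^1+k^{-2\kappa}F_A^z\big)+\frac{v_0|A|}{4k}$$
over all $A\subset P$. Since $P$ covers $B$, the function $F_P^1$ vanishes there. Hence (8) gives $J(P^*)\le J(P)\le v_0/2$. On the other hand, $F_A^1\ge1-\sum_{i\in A}|\phi_i|$, so $J(A)\ge v_0-C\varepsilon|A|$. Consequently
$$m:=|P^*|\ge\frac{ck}{\log k},\qquad \int_YF_{P^*}^z\le k^{2\kappa}.\tag{9}$$
Comparing $P^*$ with $P^*\setminus i$ shows that every $i\in P^*$ satisfies
$$\int_Y\phi_i\big(F^1_{P^*\setminus i}+k^{-2\kappa}zF^z_{P^*\setminus i}\big)\ge\frac{v_0}{4k}.\tag{10}$$

*Step 3: hiding part of the core.* In this step the hyperplanes are fixed. Define $\rho$ by $\rho/(1-\rho)=\kappa/2$. Let $\xi_j$, $j\in P^*$, be independent variables equal to $0$ with probability $\rho$ and to $1/(1-\rho)$ otherwise. They have mean $1$ and variance $\kappa/2$. For $i\in P^*$, set
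$$H_i=\mathbf 1_Y\Big[\prod_{j\in P^*\setminus i}(1-\xi_j\phi_j)+k^{-2\kappa}z\prod_{j\in P^*\setminus i}(1-z\xi_j\phi_j)\Big],\qquad X_i=\langle\phi_i,H_i\rangle.$$
By (10), $\mathbb EX_i\ge v_0/(4k)$.

For $s\in\{1,z\}$ we have the pointwise bound
$$\mathbb E(1-s\xi_j\phi_j)^2=(1-s\phi_j)^2+\tfrac\kappa2s^2\phi_j^2\le(1-z\phi_j)\,e^{(1+2\kappa)\lambda_j}.$$
On $U_j$, this follows from $\kappa^2+\kappa/2\le\kappa$. Off $U_j$, we have $|\phi_j|\le\lambda_j=o(1)$, and the logarithm of the middle expression divided by $1-z\phi_j$ is $-(2s-z)\phi_j+O(\phi_j^2)$. The bound follows because $0<2s-z\le1+\kappa$.

Multiply over $j$, and use (6) and $F^z_{P^*\setminus i}\le F^z_{P^*}/\kappa$. This gives
$$\mathbb EH_i(y)^2\le\mathcal E(y):=Ck^{n-1-\delta+13\kappa n}\,\mathbf 1_Y(y)F^z_{P^*}(y).$$
By (9),
$$\int\mathcal E\le k^{n-1-3\delta/4}.\tag{11}$$

Expand $H_i(y)$ and $X_i$ in the orthogonal system $\prod_{j\in A}(\xi_j-1)$. Write $X_i=X_i^{\le}+X_i^{>}$ according to whether $|A|\le r$ or $|A|>r$. Only indices active at $y$ occur in $H_i(y)$. By (B), the parts of $H_i(y)$ and $H_i(y')$ of degree above $r$ are therefore orthogonal when $|y-y'|\ge R^4\varepsilon$. For closer pairs, we bound the integrand using $2|ab|\le a^2+b^2$. This yields
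$$\mathbb E(X_i^>)^2\le C(R^4\varepsilon)^n\int\phi_i^2\,\mathcal E.$$
Summing over $i$ and using (A) and (11), we get
$$\sum_{i\in P^*}\mathbb E(X_i^>)^2\le C(R^4\varepsilon)^nR^3k^{n-1-3\delta/4}\le k^{-1-\delta/2}.$$
By (9), at least $m/2$ indices thus satisfy $\mathbb E(X_i^>)^2=o(k^{-2})$. Fix one of them.

Hypercontractivity for biased two-point variables [17, Chapter 10] states that a polynomial $X$ of degree at most $r$ in the $\xi_j$ satisfies $\mathbb EX^4\le C(r,\rho)(\mathbb EX^2)^2$. Since $\mathbb EX_i^\le=\mathbb EX_i\ge v_0/(4k)$, the Paley–Zygmund inequality gives
$$\mathbb P\big(|X_i^\le|\ge v_0/(8k)\big)\ge\theta_0$$
for some $\theta_0=\theta_0(r,\rho)>0$. By Markov's inequality, with probability $1-o(1)$ we have both $|X_i^>|\le v_0/(16k)$ and $\|H_i\|^2\le k^{n-1-\delta/2}$. Also, $\xi_i$ is independent of $H_i$. So with probability at least $\rho\theta_0/2$,
$$\xi_i=0,\qquad |\langle\phi_i,H_i\rangle|\ge\frac{v_0}{16k},\qquad \|H_i\|^2\le k^{n-1-\delta/2}.\tag{12}$$

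Put $\theta=\rho\theta_0/8$, and fix an outcome for which (12) holds for at least $2\theta m$ indices. For all these indices, $H_i$ is the same function $H$. It is determined by the hyperplanes in $T_0$, $T_1$ and $T=\{j:\xi_j\ne0\}$. Since $|T_0|+|T_1|=o(m)$, at least $\theta m$ of these indices lie outside $T_0\cup T_1\cup T$. Call their set $W$.

*Step 4: counting.* For each $m$ in the range (9), there are $e^{o(m)}$ possibilities for $(T_0,T_1)$ and at most $(3eM/m)^m$ for $(T,W)$. Fix these index sets and condition on the hyperplanes in $T_0\cup T_1\cup T$. By (7), the last two conditions of (12) hold throughout $W$ with probability at most $k^{-\delta\theta m/3}$. The total probability is at most
$$\sum_{m\ge ck/\log k}\big(Ck^{\gamma-\delta\theta/3}\log k\big)^m,$$
which tends to zero if $\gamma<\delta\theta/3$. ∎

*Proof of Theorem IV.1.* For every fixed $0<\delta<1$, Lemmas IV.4 and IV.7 give, with high probability,
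$$D_{k,M}\ge\frac{\pi(n-1-\delta)\log k}{(1+\kappa)^3k},\qquad \kappa=\frac\delta{100n}.$$
We also have $D_{k,M}\ge D([M])$, so the lower bound follows from Lemma IV.3(a).

Lemma IV.3 gives the upper bound when $M\le3k$. For larger $M$, use only the first $3k$ hyperplanes and note that $n/3<n-1$. ∎

*Proof of Corollary IV.2.* Fix a small $\delta>0$. For $k=\lfloor(1-\delta)M(n-1)/n\rfloor$, Theorem IV.1 and Lemma IV.3(a) give $D_{k,M}>D([M])$ with high probability. For $k=\lceil(1+2\delta)M(n-1)/n\rceil$, the maximum in Lemma IV.3(b) equals $D([M])$ with high probability, so $N_M\le k$. ∎

## V. Results for Large Pools

A large enough pool contains an approximate copy of any arrangement of $k$ hyperplanes, so the logarithm must eventually disappear. We now locate the exponent at which it does.

**Theorem V.1.** *Fix $d\ge3$, and let $k\to\infty$ with $M\ge k$.*

*(a) If $\delta\in(0,d-2]$ is fixed and $M\le k^{d-1-\delta}$, then with high probability*
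$$D_{k,M}\ge\frac{\delta^2}{3000\,d^2}\cdot\frac{\log k}k.$$

*(b) There is $C=C(d)$ such that, with high probability,*
$$D_{k,M}\le\frac Ck\log\Big(2+\frac{k^{d-1}\log k}{M}\Big).$$

*In particular, $kD_{k,M}/\log k\to0$ in probability if and only if $\liminf\log M/\log k\ge d-1$.*

Part (a) requires two changes to the previous argument. The pool may now contain many nearly coincident hyperplanes, so we treat these in clusters. It also has many more subsets, so we must hide almost all of the core.

*Proof of (a).* Use the setup of Section IV with
$$\kappa=\frac1{100},\qquad \alpha=\eta=\frac\delta{20n},\qquad L=\frac{\alpha\eta}{20}\log k.$$
Then $e^{5L/\eta}=R^{1/4}$ and $e^{3L}\le R^{1/100}$. Since $\varepsilon/(1+\kappa)\ge3L/k$, Lemma IV.4 reduces the claim to showing that with high probability no cover exists.

Join $i$ and $j$ by an edge if $|p_i-p_j|\le\Delta:=R^3\varepsilon$. We have $M\Delta^n\le k^{-\delta/2}$, and the expected number of connected sets of a fixed size $j\ge2$ is at most $CM(M\Delta^n)^{j-1}$. So with high probability every connected set has at most $s_0=\lceil2n/\delta\rceil$ elements. Moreover, the expected number of connected sets of size at most $s_0$ is at most $2M$.

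Suppose that $P$ is a cover, with $T_0$ and $Y_0$ as in (6). Call the components of the graph induced on $P$ *clusters*. For a family $\mathcal A$ of clusters and complex $z$, put
$$F_{\mathcal A}^z=\prod_{Q\in\mathcal A}(1-z\phi_Q).$$
If $|z-1|\le1$, then $|1-z\phi_Q|\le1+2\lambda_Q$, and hence $|F_{\mathcal A}^z|\le e^{3L}$ on $Y_0$.

*The core.* At a point of $Y_0$ covered by a cluster in $\mathcal A$, one factor of $F_{\mathcal A}^1$ is $O(1/R)$. Thus $F_{\mathcal A}^1=o(1)$ uniformly at such points. At the other points, $F_{\mathcal A}^1\ge1-\sum_{Q\in\mathcal A}\lambda_Q$.

Let $\mathcal Q$ minimize $\int_{Y_0}F^1_{\mathcal A}+v_0|\mathcal A|/(4k)$. As in Step 2, we get $m:=|\mathcal Q|\ge ck/\log k$. For each $Q\in\mathcal Q$, the polynomial
$$I_Q(z)=\langle\phi_Q,\mathbf 1_{Y_0}F^z_{\mathcal Q\setminus Q}\rangle$$
satisfies $I_Q(1)\ge v_0/(4k)\ge\varepsilon e^{-L}$, by minimality. On the disc $|z-1|\le1$, (5) and (6) give
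$$|I_Q(z)|\le\varepsilon e^{4L},\qquad |I_Q'(z)|\le C\varepsilon e^{3L}RL\le\varepsilon R^{3/2}.$$

The function $s\mapsto I_Q(1/s)$ is bounded and analytic on $\operatorname{Re}s\ge1/2$. Apply the three lines theorem at real parts $1/2$, $1$ and $1/(2\eta)$. The last line has interpolation weight $\eta/(1-\eta)$, so
$$\max_{|\zeta-1|=1}|I_Q(\eta\zeta)|\ge\varepsilon e^{-5L/\eta}=\varepsilon R^{-1/4}.$$
Fix an $R^{-2}$-net $\mathcal N$ of this circle with $|\mathcal N|\le CR^2$. By the derivative bound, some $\zeta_Q\in\mathcal N$ satisfies $|I_Q(\eta\zeta_Q)|\ge\varepsilon R^{-1/4}/2$.

*Hiding most of the core.* Keep each cluster of $\mathcal Q$ independently with probability $\eta$, and call the resulting family $\mathcal T$. Then
$$X_Q=\langle\phi_Q,\mathbf 1_{Y_0}F^{\zeta_Q}_{\mathcal T\setminus Q}\rangle$$
has mean $I_Q(\eta\zeta_Q)$.

To bound its variance, note that $|\phi_Q|\le\sum_{i\in Q}\chi(h_i)$ for a function $\chi\ge0$ supported in $[-w,w]$ with $\int\chi\le3\varepsilon$. Suppose $i,j$ lie in different clusters and $\chi(h_i)\chi(h_j)$ is nonzero somewhere in $B$. Then $|b_i-b_j|\le2w+|a_i-a_j|$, which forces $|a_i-a_j|\ge\Delta/3$. Integrating first in $t$ and then in the direction of $a_i-a_j$ gives $\int_B\chi(h_i)\chi(h_j)\le C\varepsilon^2/\Delta$. Together with (5) and (6), this shows that
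$$\max_{Q'\ne Q}\int_{Y_0}|\phi_Q\phi_{Q'}|\le\frac{C\varepsilon}{R^3},\qquad \sum_{Q'}\int_{Y_0}|\phi_Q\phi_{Q'}|\le C\varepsilon RL.$$

Adding or removing $Q'$ changes $X_Q$ by at most $2e^{3L}\int_{Y_0}|\phi_Q\phi_{Q'}|$. The Efron–Stein inequality therefore gives
$$\mathbb E|X_Q-\mathbb EX_Q|^2\le Ce^{6L}\varepsilon^2L/R^2\le\varepsilon^2/R.$$
Hence $|X_Q|\ge\varepsilon/\sqrt R$ with probability $1-o(1)$. We can thus choose $\mathcal T$ with $|\mathcal T|\le2\eta m$ so that at least $m/2$ clusters $Q\notin\mathcal T$, all disjoint from $T_0$, satisfy
$$|\langle\phi_Q,H\rangle|\ge\varepsilon/\sqrt R\quad\text{for some }H=\mathbf 1_{Y_0}F_{\mathcal T}^\zeta\text{ with }\zeta\in\mathcal N\text{ and }\|H\|^2\le R.\tag{13}$$

*Counting.* Fix the index sets in $T_0$ and $\mathcal T$, and condition on their hyperplanes. Consider $j\le s_0$ other indices. If they form a connected set, the differences between their parameters range over a set of volume at most $C\Delta^{n(j-1)}$. For fixed differences, Lemma IV.5 shows that the translations satisfying (13) have volume at most $CR^4w^{n-1}$.

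Since the parameters have bounded density, the expected number of connected sets of size at most $s_0$ satisfying (13) is at most
$$CMR^4w^{n-1}\le k^{1-\delta/2}.$$
By independence, the expected number of families of $\lceil m/2\rceil$ disjoint such sets is at most
$$\frac{(k^{1-\delta/2})^{\lceil m/2\rceil}}{\lceil m/2\rceil!}\le k^{-\delta m/5}.$$

There are $e^{o(m)}$ choices for $T_0$. The expected number of families $\mathcal T$ of at most $2\eta m$ disjoint connected sets, each of size at most $s_0$, is at most $e(2M)^{2\eta m}\le k^{\delta m/10}$. The probability of any such configuration is therefore at most $\sum_{m\ge ck/\log k}e^{o(m)}k^{-\delta m/10}=o(1)$. ∎

*Proof of (b).* We select hyperplanes whose normals lie close to a coordinate plane. Define $\tau$ by $M\tau^{n-1}=k\log k$, and put
$$\Lambda=(k\tau)^{n-1}=\frac{k^n\log k}M,\qquad \varepsilon=\frac{C_1}k\log(2+\Lambda),$$
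where $C_1=C_1(d)$ is large. If $\tau$ exceeds a small constant $\tau_0(d)$, then $\Lambda\ge ck$, and the first $k$ hyperplanes suffice by Lemma IV.3(a). So assume $\tau\le\tau_0$.

If $x,y$ are at distance $\varepsilon$, then $\sum_{i<j}(x_iy_j-x_jy_i)^2=\sin^2\varepsilon$. Hence $|x_iy_j-x_jy_i|\ge\varepsilon/d$ for some $i<j$. It suffices to separate all pairs $x,y$ with a given $(i,j)$ using at most $2k/d^2$ hyperplanes.

Take $(i,j)=(1,2)$ and write $x=(\bar x,x')\in\mathbb R^2\times\mathbb R^{n-1}$. Then $|\bar x|,|\bar y|\ge1/d$, and the angle between $\bar x$ and $\bar y$ lies between $\varepsilon/d$ and $C\varepsilon$.

Write each normal as a positive multiple of $(\cos\psi,\sin\psi,v)$. The angle $\psi$ is uniform and independent of $v$. Call the normal *eligible* if $|v|\le\tau$. With high probability, the number of eligible normals is of order $k\log k$.

For $|v|\le\tau$, the inner product of this normal with $x$ changes sign at
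$$\psi=f_x(v):=\arg\bar x+\arccos\langle v,q_x\rangle,\qquad q_x=-x'/|\bar x|,$$
and its other sign change is far from this one. Since $|q_x-q_y|\le C\varepsilon$, taking $\tau_0$ small ensures that $f_y(v)-f_x(v)$ has constant sign and absolute value at least $\varepsilon/(2d)$. Every $\psi$ strictly between these two values gives a hyperplane separating $x$ from $y$. The separating hyperplanes therefore contain a ribbon
$$\{(\psi,v):|v|\le\tau,\ |\psi-\psi_0-\arccos\langle v,q\rangle|\le\varepsilon/(8d)\},$$
where $\psi_0$ belongs to a fixed $c\varepsilon$-net of the circle and $q$ to a fixed $(c\varepsilon/\tau)$-net of the ball of radius $d$.

There are at most $C\varepsilon^{-1}(1+\tau/\varepsilon)^{n-1}\le C(1+\Lambda)/\varepsilon$ ribbons. For large $C_1$, Chernoff's inequality shows that with high probability each contains at least a fraction $c\varepsilon$ of the eligible normals. Choose $\lfloor k/d^2\rfloor$ eligible normals at random. The expected number of ribbons they miss is at most
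$$C(1+\Lambda)\varepsilon^{-1}e^{-c\varepsilon k}\le k/d^2.$$
Fix a choice attaining this bound, and add one normal from each missed ribbon. ∎

**Remark.** Suppose that $k$ one-bit sensors must be chosen from $M$ Gaussian ones before the signal $x\in S^{d-1}$ is seen, with $d\ge3$ fixed. If $M\le k^{1+o(1)}$, then with high probability every choice of sensors and decoder has worst-case angular error at least $(\pi(d-2)/2-o(1))\log k/k$. If $M\ge k^{d-1}\log k$, the optimal order $1/k$ is attainable. For $M=k^{d-1-\delta}$, Theorem V.1 places the coefficient of $\log k/k$ between constant multiples of $\delta^2$ and $\delta$. We leave its exact value open.

## VI. Appendix

*Construction of $K$.* For $A>1$, put
$$K_0(t)=\sum_{j=0}^nc_jA^{-j}\mathbf 1_{[1,2]}(A^{-j}t),\qquad c_j=\prod_{0\le i\le n,\ i\ne j}\frac{A^i}{A^i-A^j}.$$
Lagrange interpolation at $0$ shows that $\sum_jc_jA^{j\ell}$ equals $1$ for $\ell=0$ and $0$ for $1\le\ell\le n$. So $K_0$ has the moments required in (4). As $A\to\infty$, we have $c_0\to1$ and $c_j\to0$ for $j\ge1$. Take $A$ large enough that $\sum_j|c_j|\le1+\kappa$, and rescale $K_0$, preserving its integral, so that its support lies in $(0,1/2]$.

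*Proof of Lemma IV.5.* This is the usual Plancherel argument for the Radon transform. For $p=(a,b)$ we have $\phi_Q^p(u,t)=\phi_Q(u,t-\langle a,u\rangle-b)$. Let a hat denote the Fourier transform in $t$. The Fourier transform of $\langle\phi_Q^p,H\rangle$ in $b$, at frequency $\omega$, is
$$\int\overline{\widehat{\phi_Q}(u,\omega)}\,\widehat H(u,\omega)\,e^{2\pi\mathrm i\omega\langle a,u\rangle}\,du.$$
Plancherel's theorem in $b$ and then in $a$ gives
$$\int|\langle\phi_Q^p,H\rangle|^2\,dp=\iint|\omega|^{1-n}\,|\widehat{\phi_Q}(u,\omega)|^2\,|\widehat H(u,\omega)|^2\,du\,d\omega.$$
Each vertical section of $U_Q$ has length at most $|Q|\varepsilon$. By (4),
$$|\widehat{\phi_Q}(u,\omega)|\le|Q|\varepsilon\,|1-\widehat K(w\omega)|\le C|Q|\varepsilon\min\{1,|w\omega|^{n+1}\}.$$
Thus $|\omega|^{1-n}|\widehat{\phi_Q}|^2\le C|Q|^2\varepsilon^2w^{n-1}$, and the claim follows. ∎

*Proof of Lemma IV.6.* Each $\lambda_i$ is a continuous piecewise affine function of $h_i$, with a bounded number of pieces. Hence $B$ splits into polytopes, with $k^{O(1)}$ vertices in total, on each of which all $\lambda_i$, $i\in P$, are affine. It suffices to verify the required inequality at these vertices.

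Put each $i\in P$ in $T$ independently with probability $R^{-1/2}$. At a vertex, $\sqrt R\lambda_T$ has mean $\lambda_P$ and is a sum of independent terms in $[0,C/\sqrt R]$. Bernstein's inequality bounds the probability of a deviation above $\kappa(\lambda_P+1)$ by $2e^{-c\sqrt R}$. A union bound over the vertices, together with Chernoff's inequality for $|T|$, shows that a suitable $T$ exists. ∎
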